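# Learning in Society: When Is It Complete, and How Fast?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuum of players face the same multi-armed bandit, and each sees the actions of $N$ randomly drawn players in every period. Camargo (2014) shows that society converges to the best arm if priors are sufficiently heterogeneous. We replace his condition by exact ones and obtain the speed of convergence. First, learning is complete in every equilibrium, whatever the players' initial information, if and only if the primitives contain no "trap". This is strictly weaker than Camargo's condition, and it allows a common prior and correlated arms. Second, with independent Gaussian or Poisson arms and no initial information, learning is complete in every equilibrium if and only if the prior Gittins indices pass a simple test. Third, under a moment condition, whenever learning is complete the mass of players who err in period $t$ is eventually at most $\exp(-c(1+N/2)^t)$. With two arms and a regularity condition on outcomes, the base $1+N/2$ is exact.

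JEL Classification: C73, D82, D83.

Key words: Multi-Armed Bandit, Social Learning, Gittins Index, Speed of Learning.

## 1 Introduction

Someone who experiments alone may give up on the best alternative after a run of bad luck and never discover the mistake (Rothschild, 1974). Camargo (2014) shows that watching other people's choices can remove this inefficiency. In his model, a continuum of players face the same bandit with independent arms and observe the actions, but not the outcomes, of random members of the population. He proves that the players come to agree on one action. His main theorem states that this action is the best one if the following condition holds.

**(H)** For each state $\theta$, a positive mass of players have a prior that gives $\theta$ probability greater than $\underline d_\theta$.

Here $\underline d_\theta$ is the infimum of the $d\in[0,1]$ such that the best action in $\theta$ is myopically optimal at every belief giving $\theta$ probability at least $d$.

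Condition (H) rules out a common prior unless one action is always best, and it makes no use of the players' patience. Camargo notes that it is not necessary. He also leaves open how fast behavior converges, and how the speed depends on the number $N$ of actions observed per period. This paper has three main results, which address these points.

The first result (Theorem 2) characterizes complete learning. A *trap* is an action together with a set of states on which its outcomes are uninformative, such that the action is inferior somewhere in the set, yet almost every player who knew only this set would be willing to choose it forever. Learning is complete in every equilibrium, for every initial signal, if and only if there is no trap. Condition (H) excludes traps, but so do many common priors. So does an arbitrarily small group of sufficiently patient players with any given full support prior.

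The second result (Theorems 3 and 4) concerns outcomes that can bring arbitrarily strong good news, such as Gaussian or Poisson rewards. Society then settles on the best action that a positive mass of players ever try. With independent arms, this yields a necessary and sufficient condition in the model without initial signals. For each arm, a positive mass of players must have a prior Gittins index above the expected reward that the other arms guarantee.

The third result (Theorem 5) gives the speed. Under a moment condition, complete learning is always doubly exponential, with base at least $1+N/2$. With two actions and a regularity condition on outcomes, the largest error rate across states is $\exp(-(c_*+o(1))(1+N/2)^t)$ for some $c_*>0$. In Camargo's case $N=1$, the base is $3/2$. With more than two actions we only show that the base lies between $1+N/2$ and $1+N$.

Our analysis of long-run individual behavior follows Easley and Kiefer (1988) and Rosenberg et al. (2009). The proof of conformity compresses the inductions of Aoyagi (1998) and Camargo into one extremal argument. Bala and Goyal (1998) obtain complete learning from diverse priors, and Cunha and Monte (2023) obtain it from diverse preferences. Traps are relatives of the cascade beliefs of Smith and Sørensen (2000), and our good-news condition adapts their unbounded beliefs and the refinements in Kartik et al. (2024). Quantifying over initial information is in the spirit of Bergemann and Morris (2016). For myopic players with a common prior, our index condition becomes the condition under which a planner can induce exploration through recommendations; see Slivkins (2024). No planner is needed here.

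In finite groups that receive a signal every period, mistakes vanish at a single exponential rate; see Harel et al. (2021), Huang et al. (2024), and Rospuskova (2026), who also uses Bhattacharyya bounds. The closest precedents for Theorem 5 concern trees with two states and exogenous signals. Kanoria and Tamuz (2011) bound the error of myopic agents on directed $d$-ary trees by $\exp(-c(d/2)^t)$ when $d\ge5$ and noise is low. Kanoria and Montanari (2011) prove the lower bound $\exp(-C((k+1)/2)^t)$ for one-bit messages passed up a $k$-ary tree of depth $t$. Our players choose their own experiments, face any finite number of states, and remember all they have seen.

Section 2 gives an example, and Sections 3 and 4 set up the game. Section 5 studies a single player and Section 6 proves conformity. Sections 7 and 8 contain the main results. Section 9 discusses their scope, Section 10 establishes existence, and Section 11 concludes. The longer proofs are in Appendices A to D.

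## 2 Example

This section is informal. There are two Bernoulli arms, with success probabilities $p_1\in\{0.1,0.5\}$ and $p_2\in\{0.2,0.9\}$. Everyone has the uniform prior on the four states, so (H) fails.

Could society settle on arm 1 in the state $(0.5,0.9)$? The players would then learn that $p_1=0.5$. They could not also learn that $p_2=0.9$, so society would have to settle on arm 1 in the state $(0.5,0.2)$ as well. In both states, the limit beliefs would satisfy $\mathbb E[p_2]\le0.5$. Averaged over these two states, however, limit beliefs equal the prior conditioned on them, under which $\mathbb E[p_2]=0.55$. The other mistakes are excluded in the same way, so learning is complete.

If the rewards are instead Gaussian with these means, less is needed. For myopic players with product priors, learning is complete in every equilibrium exactly when a positive mass of them give $p_1=0.5$ probability above $1/4$.

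To see where the speed comes from, suppose a mass $e^{-x_s}$ of players err in period $s$. An action observed in that period then has log-likelihood weight of about $x_s$. A player errs in period $t+1$ when misleading observations carry half of the total weight he has seen. This suggests $x_{t+1}\approx\frac N2\sum_{s\le t}x_s$, so that $x_t$ grows like $(1+N/2)^t$.

## 3 The Model

The players are the points $i\in[0,1]$, with Lebesgue measure, and the periods are $t=1,2,\dots$. There is a set $A$ of $K\ge2$ actions and a finite set $\Theta$ of states. Player $i$ has a full support prior $\pi^i$ and a discount factor $\delta_i\in[0,1)$, both measurable in $i$.

In state $\theta$, action $a$ produces an outcome $y$ in a complete separable metric space $Y$. The outcome has law $G(\cdot|a,\theta)$, with density $g(\cdot|a,\theta)$ with respect to a probability measure $\nu$. The payoff $u(a,y)$ is integrable, with mean $r(a,\theta)$. We maintain A1 throughout and use A2 only where stated.

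**Assumption A1.** *In each state, distinct actions have distinct expected rewards.*

**Assumption A2.** *Each action is the best one in some state.*

We write $a(\theta)$ for the best action in state $\theta$.

Before play, each player receives an *initial signal* from a finite set $Z_0$, drawn from a law $q(\cdot|\theta)$. There is *no initial signal* if $Z_0$ is a singleton. In each period a player chooses an action, sees its outcome, and then sees the current actions of $N\ge1$ randomly drawn anonymous players. All draws are independent given the state.

The arms are *independent* if $\Theta=\times_a\Theta_a$, the law $G(\cdot|a,\theta)$ depends only on $\theta_a$, and all priors are product measures. Outcomes have *common support* if, for each $a$, the laws $G(\cdot|a,\theta)$ are mutually absolutely continuous. Camargo's baseline model has independent arms, finite $Y$, a common discount factor, $N=1$, and no initial signal.

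## 4 Strategy Profiles and Equilibria

A player's period-$t$ history lies in $H_t=Z_0\times(A\times Y\times A^N)^{t-1}$. A strategy maps histories measurably into $\Delta(A)$. A profile $\sigma$ gives each player a strategy and is jointly measurable in the player and the history.

Aggregate behavior is a sequence $m=\{m_t\}$, where $m_t(a,\theta)$ is the mass of players choosing $a$ in period $t$ and state $\theta$. Given $m$ and $\theta$, we may draw a player's data in advance. For each $a$ there is an i.i.d. sequence whose $n$th term is the outcome of his $n$th use of $a$. For each $t$ there are $N$ independent observations from $m_t(\cdot,\theta)$.

Let $P^i_\theta$ be the resulting law of player $i$'s history, and let $P^i$ be the joint law of the state and the history under his prior. He maximizes the expectation under $P^i$ of $(1-\delta_i)\sum_t\delta_i^{t-1}u(a_t,y_t)$, where $0^0=1$.

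**Definition.** *The pair $(m,\sigma)$ is an equilibrium if almost every player's strategy is optimal given $m$, and $m_t(a,\theta)=\int P^i_\theta(a_t=a)\,di$ for all $t,a,\theta$. Social learning is complete if $m_t(a(\theta),\theta)\to1$ for every $\theta$.*

## 5 The Individual Learning Problem

Fix $m$ and a player who behaves optimally, and drop the index $i$. Let $\pi_t$ be his belief at the start of period $t$ and $\pi_\infty$ its almost sure limit. Because his prior has full support, an almost sure statement under $P$ holds almost surely in every state.

Let $v(a,\pi)=\sum_\theta\pi(\theta)r(a,\theta)$ and $v_*(\pi)=\max_av(a,\pi)$. Let $V_\delta(\pi)$ be the value of the *solitary problem*, in which a player with belief $\pi$ sees only his own outcomes. As a supremum of uniformly bounded linear functions, $V_\delta$ is convex and continuous. Also $V_\delta\ge v_*$. Put $R=\max r-\min r$.

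The first lemma is a version of Camargo's Lemma 1.

**Lemma 1.** *There is $\kappa>0$, depending only on $r$, such that almost surely $a_t=b$ whenever $\pi_t(\{\theta:a(\theta)\ne b\})<\kappa(1-\delta)$.*

**Proof:** Let $d>0$ be the smallest gap, over states, between the best and second best rewards, and set $\kappa=d/(2R)\le1/2$. Let $p$ be the probability in the statement and $\bar r=\sum_\theta\pi_t(\theta)r(a(\theta),\theta)$. Choosing $b$ forever yields at least $\bar r-pR$. Any continuation that starts with another action yields at most $\bar r-(1-\delta)(1-p)d$, which is smaller. □

**Lemma 2.** *Let $\theta$ denote the true state. Almost surely, $\pi_\infty(\theta)>0$ and the player's action is eventually constant, equal to some $a_\infty$. Moreover, $G(\cdot|a_\infty,\phi)=G(\cdot|a_\infty,\theta)$ for all $\phi$ in the support of $\pi_\infty$, and*
$$V_\delta(\pi_\infty)=v(a_\infty,\pi_\infty)=r(a_\infty,\theta).$$

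**Proof:** The belief $\pi_\infty$ is the conditional law of the state given the infinite history, so it gives the true state positive probability. If $a$ is used infinitely often, the law of large numbers shows that the history reveals $G(\cdot|a,\theta)$. This law is then constant on the support of $\pi_\infty$, and $v(a,\pi_\infty)=r(a,\theta)$.

Let $\mathbb E_t$ denote expectation given the period-$t$ history and $a_t$. For $s>t$ we have $\mathbb E_t[u(a_s,y_s)]=\mathbb E_t[v(a_s,\pi_\infty)]\le\mathbb E_t[v_*(\pi_\infty)]$. The player can always switch to a solitary strategy, so optimality gives
$$V_\delta(\pi_t)\le(1-\delta)v(a_t,\pi_t)+\delta\,\mathbb E_t[v_*(\pi_\infty)].$$
By martingale convergence, the last expectation tends to $v_*(\pi_\infty)\le V_\delta(\pi_\infty)$. Taking limits along the periods with $a_t=a$ gives $V_\delta(\pi_\infty)\le v(a,\pi_\infty)$.

Hence every action used infinitely often satisfies $r(a,\theta)=V_\delta(\pi_\infty)$. By A1 there is only one such action. □

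## 6 Social Conformity

**Definition.** *A pair $(b,E)$, with $b\in A$ and $\emptyset\ne E\subseteq\Theta$, is stable if $G(\cdot|b,\theta)$ is the same for all $\theta\in E$ and*
$$V_{\delta_i}(\pi^i(\cdot|E))=v(b,\pi^i(\cdot|E))\quad\text{for almost all }i.\tag{1}$$

Stability involves only the primitives and the solitary problem.

A map $\beta:\Theta\to A$ partitions $\Theta$ into *cells*. Two states share a cell if $\beta$ assigns them the same action and this action has the same outcome law in both. The map is *stable* if each cell, paired with its action, is stable.

**Theorem 1.** *For any initial signal and any equilibrium, there is a stable map $\beta$ such that $m_t(\beta(\theta),\theta)\to1$ for all $\theta$. Conversely, every stable map arises in this way for some initial signal and some equilibrium.*

**Proof:** By Lemma 2 and dominated convergence, $m_t(a,\theta)$ converges to $m_\infty(a,\theta)=\int P^i_\theta(a_\infty=a)\,di$. The empirical distribution of a player's observations converges almost surely to $m_\infty(\cdot,\theta)$. His limit belief is therefore concentrated on states with the same $m_\infty$ as the true state.

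Fix a value $\mu$ taken by $m_\infty$, and let $\Theta'$ be the set of states where it is taken. Suppose the support of $\mu$ has at least two actions. Choose $(a,\theta)$ to minimize $r$ on $\operatorname{supp}\mu\times\Theta'$, and let $b\ne a$ belong to $\operatorname{supp}\mu$. Then $r(b,\phi)\ge r(a,\theta)$ for all $\phi\in\Theta'$, with strict inequality at $\phi=\theta$ by A1.

In state $\theta$, a positive mass of players settle on $a$. Their limit beliefs are concentrated on $\Theta'$ and give $\theta$ positive probability, so $v(b,\pi_\infty)>r(a,\theta)$. This contradicts Lemma 2. Thus each $m_\infty(\cdot,\theta)$ is a point mass, at an action we call $\beta(\theta)$.

For almost every $i$, we now have $a_\infty=\beta(\theta)$ almost surely, and $\pi_\infty$ is concentrated on the cell of the true state. Let $E$ be a cell with action $b$, and let $F$ be any event determined by $i$'s history. For $\phi\in E$,
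$$\pi^i(\phi)P^i_\phi(F)=\mathbb E^i[\pi_\infty(\phi)1_F]=\mathbb E^i[\pi_\infty(\phi)1_F1_{\{\theta\in E\}}].\tag{2}$$
Taking $F$ to be the sure event gives $\pi^i(\cdot|E)=\mathbb E^i[\pi_\infty\mid\theta\in E]$. Jensen's inequality and Lemma 2 then give (1).

For the converse, let the initial signal reveal the cell, and let everyone choose its action forever. Given the signal, observations of other players are uninformative. Each player therefore faces the solitary problem, and his strategy is optimal by (1). □

Since $v(b,\pi_\infty)\ge v(a,\pi_\infty)$ on $\{\theta\in E\}$, equation (2) has a further consequence. For almost every $i$, every cell $E$ with action $b$, every action $a$, and every event $F$ as above,
$$\sum_{\phi\in E}\pi^i(\phi)P^i_\phi(F)\,[r(b,\phi)-r(a,\phi)]\ge0.\tag{3}$$

## 7 Complete Social Learning

### 1. Traps

A *trap* is a stable pair $(b,E)$ such that $b\ne a(\theta)$ for some $\theta\in E$.

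**Theorem 2.** *Social learning is complete in every equilibrium, for every initial signal, if and only if there is no trap.*

**Proof:** If learning is incomplete in some equilibrium, then one of the cells in Theorem 1 gives a trap.

Conversely, let $(b,E)$ be a trap. Let the signal announce "$E$" when the state is in $E$ and announce the state otherwise. Let everyone choose $b$ forever in the first case and the best action forever in the second. As in Theorem 1, this is an equilibrium, and learning is incomplete in it. □

**Corollary 1.** *Suppose that for each $\theta$ and each $b\ne a(\theta)$, a positive mass of players satisfy one of the following, where $d=r(a(\theta),\theta)-r(b,\theta)$:*

*(i) $\pi^i(\theta)>\underline d_\theta$;*

*(ii) $\pi^i(\theta)\,d>\sum_\phi\pi^i(\phi)[r(b,\phi)-r(a(\theta),\phi)]^+$, where the sum is over the $\phi$ with $G(\cdot|b,\phi)=G(\cdot|b,\theta)$;*

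*(iii) payoffs lie in an interval of length $\bar u$, and $\pi^i(\theta)\,d^2>(1-\delta_i)\bar u^2$.*

*Then there is no trap, and social learning is complete in every equilibrium.*

The proof is in Appendix A. Case (i) contains Camargo's theorem and extends it to correlated arms. Case (ii) covers the example of Section 2, so the absence of traps is strictly weaker than (H). Case (iii) shows that, for any fixed full support prior, a patient minority makes learning exactly complete at a discount factor below one.

### 2. Unbounded Good News

Consider the following property of the outcome laws.

**(U)** For every $a$, $\theta$, and $\eta>0$, there is a measurable $B\subseteq Y$ with $G(B|a,\theta)>0$ such that $G(B|a,\phi)\le\eta\,G(B|a,\theta)$ whenever $r(a,\phi)<r(a,\theta)$.

It holds when each arm's reward is Gaussian with known variance, Poisson, or exponential: take $B=[L,\infty)$ with $L$ large. It places no restriction on an arm whose expected reward is known.

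**Theorem 3.** *Under (U), in every equilibrium and every state $\theta$, the action $\beta(\theta)$ is the best among the actions $a$ with $m_t(a,\theta)>0$ for some $t$.*

**Proof:** Let $b=\beta(\theta)$ and let $E$ be the cell of $\theta$. Suppose $m_t(a,\theta)>0$ and $d=r(a,\theta)-r(b,\theta)>0$. Choose a player $i$ who satisfies (3) and has $p=P^i_\theta(a_t=a)>0$. Take $B$ from (U) and let $F=\{a_t=a,\ y_t\in B\}$, so that $P^i_\phi(F)=P^i_\phi(a_t=a)\,G(B|a,\phi)$.

The reward of $b$ is constant on $E$. The terms of (3) with $r(a,\phi)\ge r(a,\theta)$ are therefore nonpositive. Keeping only $\phi=\theta$ among them, and applying (U) to the other terms, bounds the sum by
$$G(B|a,\theta)\,[\eta R-\pi^i(\theta)\,p\,d].$$
This is negative for small $\eta$, a contradiction. □

With independent arms we can say when every action is tried. Player $i$'s prior Gittins index for arm $a$ is
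$$I_i(a)=\sup_{\tau\ge1}\frac{\mathbb E^i\sum_{n\le\tau}\delta_i^{n-1}u(a,y_n)}{\mathbb E^i\sum_{n\le\tau}\delta_i^{n-1}},$$
where $y_1,y_2,\dots$ are the successive outcomes of $a$ and $\tau$ ranges over their stopping times (Gittins, 1979). For a myopic player, it is the prior mean reward. The expected reward that can be guaranteed without $a$ is
$$f_a=\max_{b\ne a}\min_\theta r(b,\theta).$$

**Theorem 4.** *Suppose the arms are independent, outcomes have common support, (U) and A2 hold, and there is no initial signal. Then social learning is complete in every equilibrium if and only if, for each $a$, a positive mass of players have $I_i(a)>f_a$.*

**Proof of sufficiency:** Fix an equilibrium. By common support and induction on $t$, the laws of a player's period-$t$ history in different states are mutually absolutely continuous. Hence the set of actions ever tried by a positive mass does not depend on the state. By Theorem 3, it suffices to show that this set is $A$.

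Suppose $a$ is never tried. By another induction, $m_t(\cdot,\theta)$ does not depend on $\theta_a$, and so neither does $\beta(\theta)$. Let $\theta$ give every arm its lowest expected reward, let $b=\beta(\theta)\ne a$, and let $E$ be the cell of $\theta$. On $E$, the reward of $b$ is a constant no greater than $f_a$.

Membership in $E$ does not depend on $\theta_a$, so conditioning on $E$ leaves beliefs about $a$ unchanged. A player with $I_i(a)>f_a$ and belief $\pi^i(\cdot|E)$ therefore strictly gains by using $a$ until a suitable stopping time before moving to $b$. This contradicts (1). □

Necessity is proved in Appendix B, by constructing an equilibrium in which an arm that fails the test is never used.

## 8 The Speed of Learning

Let $\varepsilon_t(\theta)=1-m_t(a(\theta),\theta)$, $\varepsilon_t=\max_\theta\varepsilon_t(\theta)$, and
$$\gamma=1+N/2,\qquad W_i=\frac1{(1-\delta_i)\min_\theta\pi^i(\theta)}.$$

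**Assumption A3.** $\int W_i^{1/2}\,di<\infty$.

**Assumption A4.** *Outcomes have common support, and there is $C_0$ such that, for all $a,\theta,\phi$ and $p>1$,*
$$\int\left(\frac{g(y|a,\theta)}{g(y|a,\phi)}\right)^pG(dy|a,\phi)\le e^{C_0p^2}.$$

Assumption A3 holds if there are finitely many pairs $(\pi^i,\delta_i)$. It also holds if the discount factor is common and priors have a bounded density on the simplex. Assumption A4 holds for finite $Y$ with common support, and for Gaussian arms with known variances.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the primitives and the equilibrium, but not on time.

**Theorem 5.** *Assume A3, and consider an equilibrium in which social learning is complete. The following bounds hold for all large $t$.*

*(a) $\varepsilon_t\le\exp(-c\gamma^t)$.*

*(b) If A2 and A4 hold and there is no initial signal, then $\varepsilon_t(\theta)\ge\exp(-C(1+N)^t)$ for every $\theta$.*

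*(c) If in addition $K=2$, then $\varepsilon_t(\theta)\ge\exp(-C\gamma^t)$ for every $\theta$. Moreover, $\gamma^{-t}\log(1/\varepsilon_t)$ converges to a positive finite limit.*

In case (c), the time needed to bring the mass of mistaken players below $\varepsilon$ is therefore, as $\varepsilon\to0$,
$$\frac{\log\log(1/\varepsilon)}{\log(1+N/2)}+O(1).$$

**Proof of (a):** Fix $\theta$. For $\phi$ with $a(\phi)\ne a(\theta)$, let $L^\phi_t$ be the likelihood ratio of $\phi$ to $\theta$ for a player's history through period $t$. Under $P^i_\theta$ we have $\pi_{t+1}(\phi)\le L^\phi_t/\pi^i(\theta)$. By Lemma 1, a mistake in period $t+1$ requires $\sum_\phi L_t^\phi\ge\kappa/W_i$. Markov's inequality gives
$$P^i_\theta(a_{t+1}\ne a(\theta))\le(W_i/\kappa)^{1/2}\sum_\phi\mathbb E^i_\theta\big[(L^\phi_t)^{1/2}\big].$$

The likelihood ratio has one factor for the initial signal, one for each outcome, and one for each observation. The square root of each factor has conditional expectation at most one. For an observation in period $s$, this expectation is
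$$\sum_a\sqrt{m_s(a,\theta)m_s(a,\phi)}\le2\sqrt{\varepsilon_s},$$
as one sees by separating the term $a=a(\theta)$ and applying the Cauchy–Schwarz inequality to the rest. Integrating over players and using A3,
$$\varepsilon_{t+1}\le C\prod_{s\le t}\min\{1,(4\varepsilon_s)^{N/2}\}.\tag{4}$$

If some $\varepsilon_s$ is zero, so are all later ones. Otherwise let $\Gamma_t=\sum_{s\le t}[-\log(4\varepsilon_s)]^+$. By (4), $\Gamma_{t+1}\ge\gamma\Gamma_t-\log(4C)$. With $c_0=\log(4C)/(\gamma-1)$, this says that
$$\gamma^{-t}(\Gamma_t-c_0)\text{ is nondecreasing.}\tag{5}$$
Complete learning implies $\Gamma_t\to\infty$, so the sequence in (5) is eventually positive. Thus $\Gamma_t\ge c\gamma^t$ for large $t$, and (4) gives the result. □

Parts (b) and (c) are proved in Appendix C. For (c), we construct a sequence of observations whose weight is split almost evenly between the two actions. The main difficulty is that each action may be best in many states, and these states weigh the same observation differently.

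## 9 Discussion

The necessity part of Theorem 2 uses an initial signal. Without one, a trap need not be reached. Take the Gaussian version of Section 2, with myopic players whose common product prior gives probability $1/2$ to $p_1=0.5$ and $1/4$ to $p_2=0.9$. Arm 1 and the set $\{p_1=0.5\}$ form a trap, yet learning is complete by Theorem 4.

We have no exact criterion for the model without initial signals when the hypotheses of Theorem 4 fail. Camargo's Example 3, in which the best arm is tried and then dropped, shows that (U) cannot simply be removed from Theorem 3.

Theorem 5 is asymptotic. Its constants depend on the priors, so it is consistent with Camargo's observation that extreme priors can delay convergence for a long time. Whether the base $1+N/2$ is always exact for $K\ge3$ remains open.

## 10 Existence

Camargo proves existence for finite $Y$ and countably many priors. Theorem 4 requires a version without these restrictions.

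**Theorem 6.** *The game has an equilibrium. This also holds for $K=1$ and does not require A1.*

The proof, a standard fixed point argument, is in Appendix D.

## 11 Conclusion

A large society does not need disagreement among its members to overcome the Rothschild effect. It learns the best action, regardless of initial information, exactly when there is no trap. When good news can be arbitrarily strong, it is enough that the best action be tried. Under a moment condition, complete learning is doubly exponential, and a larger sample raises the guaranteed base $1+N/2$.

## Appendix A: Proof of Corollary 1

Suppose $(b,E)$ is a trap, with $\theta\in E$ and $a=a(\theta)\ne b$. Take a player who satisfies (1) and one of (i)–(iii). Let $\pi=\pi^i(\cdot|E)$ and $\delta=\delta_i$. Then $\pi(\theta)\ge\pi^i(\theta)$ and $v(b,\pi)\ge v(a,\pi)$.

In case (i), let $\pi'=(1+\eta)\pi-\eta1_\theta$, where $1_\theta$ is the point mass at $\theta$. For small $\eta>0$, this is a belief with $\pi'(\theta)>\underline d_\theta$. But $v(b,\pi')-v(a,\pi')\ge\eta d>0$, contrary to the definition of $\underline d_\theta$.

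In case (ii), $E$ is contained in the range of the sum. Hence $v(a,\pi)>v(b,\pi)$, a contradiction.

In case (iii), let $X_n=\sum_{k\le n}[u(a,y_k)-r(b,\theta)]$, and let $\tau$ be the first $n\ge1$ with $X_n\le0$. Consider using $a$ through period $\tau$ and $b$ afterwards. In any state in $E$, the gain over using $b$ forever is the expectation of
$$(1-\delta)\sum_{n\le\tau}\delta^{n-1}(X_n-X_{n-1})=(1-\delta)^2\sum_{n\ge1}\delta^{n-1}X_{n\wedge\tau}\ge-(1-\delta)\bar u.$$
In state $\theta$, this expectation equals $(1-\delta)d\sum_n\delta^{n-1}p_{n-1}\ge d\,p_\infty$, where $p_n=P_\theta(\tau>n)$ decreases to $p_\infty$.

Reversing the first $n$ increments shows that $p_n=P_\theta(X_n>\max_{0\le k<n}X_k)$. Each new maximum exceeds the previous one by at most $\bar u$, so
$$nd\le\mathbb E_\theta\max_{0\le k\le n}X_k\le\bar u\sum_{k=1}^np_k.$$
Thus $p_\infty\ge d/\bar u$. The expected gain under $\pi$ is at least $\pi(\theta)d^2/\bar u-(1-\delta)\bar u>0$, contradicting (1). □

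## Appendix B: Necessity in Theorem 4

Suppose $I_i(a)\le f_a$ for almost all $i$. By Theorem 6, the game with action set $A\setminus\{a\}$ has an equilibrium $(m,\sigma)$. By induction, $m$ does not depend on $\theta_a$. We show that $(m,\sigma)$ remains an equilibrium when $a$ is available. By A2, learning is then incomplete.

Fix a player with $I_i(a)\le f_a$, write $\delta=\delta_i$, and take any strategy that may use $a$. We claim that
$$\mathbb E^i\sum_t\delta^{t-1}1_{\{a_t=a\}}[u(a,y_t)-f_a]\le0.\tag{6}$$
The argument is the usual one for interrupted play of an arm; compare Weber (1992).

Let $u_n$ be the payoff from the $n$th outcome of $a$, and let $t_n$ be the period of its $n$th use. Put $w_n=\delta^{t_n-n}$, with $w_n=0$ if $t_n=\infty$. The sequence $w_n$ is nonincreasing and lies in $[0,1]$.

Condition on the other arms' outcome sequences, all observations of other players, and the player's randomization. These are jointly independent of $\theta_a$ and the outcomes of $a$. Given them, $w_n$ is a function of the first $n-1$ outcomes of $a$. Hence $\tau_s=\#\{n:w_n>s\}$ is a stopping time, possibly zero, for each $s\in(0,1)$. The sum in (6) equals
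$$\sum_nw_n\delta^{n-1}(u_n-f_a)=\int_0^1\sum_{n\le\tau_s}\delta^{n-1}(u_n-f_a)\,ds.$$
The integrand has nonpositive expectation because $I_i(a)\le f_a$. This proves (6).

Now let $b$ attain the maximum that defines $f_a$, and modify the strategy as follows. The player draws a fictitious type for $a$ from his prior. Whenever the original strategy calls for $a$, he chooses $b$, ignores the outcome, and continues as if he had used $a$ and seen an outcome drawn from the fictitious type.

The simulated history and the other arms' types have the same joint law as under the original strategy. Each replaced period has expected reward at least $f_a$. By (6), the modified strategy does at least as well as the original one. It is a mixture of strategies that avoid $a$, so it does no better than the player's strategy in $\sigma$. □

## Appendix C: Proof of Theorem 5(b) and (c)

**Proof of (b):** For any two states, let $D_t$ be the Kullback–Leibler divergence $\mathrm{KL}(m_t(\cdot,\phi)\,\|\,m_t(\cdot,\theta))$. There is no initial signal, so $D_1=0$. By Jensen's inequality and A4 with $p=2$, the divergence between any two outcome laws of the same action is at most $4C_0$.

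Apply the chain rule to the identity and history of a randomly drawn player, and then the data processing inequality to his next action. This gives
$$D_{t+1}\le4C_0t+N\sum_{s\le t}D_s.\tag{7}$$
Hence $D_t\le C(1+N)^t$. In particular, the support of $m_t(\cdot,\theta)$ does not depend on $\theta$.

By A2 we may take $a(\phi)\ne a(\theta)$. Then $m_t(a(\phi),\theta)\le\varepsilon_t(\theta)$, and entropy is at most $\log K$. So for large $t$,
$$D_t\ge(1-\varepsilon_t)\log(1/\varepsilon_t(\theta))-\log K.\tag{8}$$
Since $\varepsilon_t\to0$, part (b) follows. □

**Proof of (c):** Let $A=\{a,b\}$. Divide $\Theta$ into the two *classes* $\Theta^a$ and $\Theta^b$ according to the best action. Fix $T\ge2$ such that, for $t\ge T$, parts (a) and (b) hold and $\varepsilon_t<1/2$. Write $x^\theta_t=\log(1/\varepsilon_t(\theta))$, so that
$$c\gamma^t\le x^\theta_t\le C(1+N)^t\qquad(t\ge T).\tag{9}$$
Define
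$$x_t=\min_{\theta\in\Theta^b}x^\theta_t,\qquad\hat x_t=\min_{\theta\in\Theta^a}x^\theta_t,\qquad M_t=N\sum_{s=T}^t\max\{x_s,\hat x_s\}.$$
We will show that $M_t=O(\gamma^t)$.

Index the observations made in periods $T$ to $t$ by $J_t=\{T,\dots,t\}\times\{1,\dots,N\}$. For $S\subseteq J_t$, let $x^\theta(S)=\sum_{(s,n)\in S}x^\theta_s$, and define $x(S)$ and $\hat x(S)$ in the same way.

*Step 1: Two preliminary bounds.* Let $z$ list a player's observations of others in periods $1$ to $t$, and suppose it has positive probability. This property does not depend on the state. Let $S\subseteq J_t$ be the set of positions where $z$ differs from $a(\theta)$. The observations before $T$ have probability bounded away from zero, and each later observation of $a(\theta)$ has probability at least $1/2$. Therefore
$$x^\theta(S)\le-\log P_\theta(z)\le x^\theta(S)+Ct.\tag{10}$$

Next take $\phi$ in the other class. For $s\ge T$ we have $D_s\le x^\theta_s+\log2$. By (9), the product $\varepsilon_tx^\theta_t$ is bounded. Combining (7) and (8) gives
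$$x^\theta_{t+1}\le x^\theta(J_t)+Ct\qquad(t\ge T-1).\tag{11}$$

*Step 2: States in the same class.* Let $\theta$ and $\phi$ belong to the same class, and let $t\ge T$. We show that some $S\subseteq J_t$ satisfies
$$x^\theta(S)\le x^\theta_{t+1}+Ct\quad\text{and}\quad x^\phi_{t+1}-x^\theta_{t+1}\le x^\phi(S)-x^\theta(S)+Ct\sqrt{x^\theta_{t+1}}.\tag{12}$$

Let $w_\theta(z)$ be the probability, given $\theta$ and $z$, that a randomly drawn player errs in period $t+1$. Then $\varepsilon_{t+1}(\theta)=\sum_zP_\theta(z)w_\theta(z)$. Choose $z$ giving the largest of these at most $2^{Nt}$ terms, and let $S$ be as in Step 1. Set $k=-\log w_\theta(z)$ and $k'=-\log w_\phi(z)$. By (10),
$$x^\theta(S)+k\le x^\theta_{t+1}+Ct.\tag{13}$$
This gives the first part of (12). Together with (9), it also gives $k\le Cx^\theta_{t+1}$.

Given $z$, the likelihood ratio of $\theta$ to $\phi$ is a product of $t$ outcome factors. By A4, its $p$th moment in state $\phi$ is at most $e^{C_0p^2t}$. The wrong action is the same in both states, so Hölder's inequality yields $w_\theta(z)\le e^{C_0pt}w_\phi(z)^{1-1/p}$. Taking $p=2+\sqrt k$,
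$$k'\le\frac p{p-1}(k+C_0pt)\le k+Ct(1+\sqrt k).$$
Finally, (10) gives $x^\phi_{t+1}\le x^\phi(S)+Ct+k'$. Substituting the bound on $k'$ and then (13) proves (12).

Now let $\rho_t=\max\{1,\max_{T\le s\le t}x^\phi_s/x^\theta_s\}$. We have $x^\phi(S)-x^\theta(S)\le(\rho_t-1)x^\theta(S)$. So (12) and (9) imply $\rho_{t+1}\le\rho_t(1+Ct\gamma^{-t/2})$, and $\rho_t$ is bounded. Consequently,
$$x^\theta_t\le C\max\{x_t,\hat x_t\}\quad\text{for every }\theta\text{ and }t\ge T.\tag{14}$$

*Step 3: One state nearly attains all the minima in its class.* For $t\ge2T$, let
$$\eta_t=(1+N)^{t/4}\big(M_{\lceil t/2\rceil}+t\sqrt{M_t}\big).$$
We show that there are $\theta^*\in\Theta^b$ and $\phi^*\in\Theta^a$, depending on $t$, such that for all $S\subseteq J_t$,
$$x^{\theta^*}(S)\le x(S)+C\eta_t\quad\text{and}\quad x^{\phi^*}(S)\le\hat x(S)+C\eta_t.\tag{15}$$

For two states in the same class, let $Q_s(\theta,\phi)=N\sum_{n=T}^s(x^\theta_n-x^\phi_n)^+$. By (14), there is $\xi=Ct\sqrt{M_t}$ that bounds the last term of (12) at all dates $s<t$. Thus $(x^\theta_{s+1}-x^\phi_{s+1})^+\le Q_s(\theta,\phi)+\xi$, and
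$$Q_{s+1}(\theta,\phi)+\xi\le(1+N)\,[Q_s(\theta,\phi)+\xi].$$
The same holds with the two states exchanged.

In any period, at most one of $Q_s(\theta,\phi)$ and $Q_s(\phi,\theta)$ increases. The product $[Q_s(\theta,\phi)+\xi][Q_s(\phi,\theta)+\xi]$ therefore grows by a factor of at most $1+N$ per period. At $s=\lceil t/2\rceil$, it is at most $(CM_s+\xi)^2$ by (14). Hence
$$\min\{Q_t(\theta,\phi),Q_t(\phi,\theta)\}\le C\eta_t.$$

Go through $\Theta^b$ one state at a time, replacing the current candidate $\theta$ by the new state $\phi$ whenever $Q_t(\phi,\theta)<Q_t(\theta,\phi)$. Since $Q_t$ satisfies the triangle inequality, the final candidate $\theta^*$ has $Q_t(\theta^*,\phi)\le|\Theta|\,C\eta_t$ for all $\phi\in\Theta^b$. Also $x^{\theta^*}(S)-x(S)\le\sum_{\phi\in\Theta^b}Q_t(\theta^*,\phi)$. This proves the first part of (15), and the second is symmetric.

*Step 4: A nearly balanced sample.* We show that for large $t$,
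$$\max\{x_{t+1},\hat x_{t+1}\}\le M_t/2+C\eta_t.\tag{16}$$
By symmetry it is enough to bound $x_{t+1}$.

For $S\subseteq J_t$, write $S^c=J_t\setminus S$. Let $z_S$ be a list of observations with positive probability that shows $a$ on $S$ and $b$ on $S^c$. By (10), (11), and (15), there is a constant multiple $\zeta\ge t$ of $\eta_t$ such that, for all $S$ and all $\theta\in\Theta^b$,
$$P_\theta(z_S)\le e^{-x(S)},\qquad P_{\theta^*}(z_S)\ge e^{-x(S)-\zeta},\qquad P_{\phi^*}(z_S)\ge e^{-\hat x(S^c)-\zeta},\tag{17}$$
and such that, for $T-1\le s\le t$,
$$x_{s+1}\le x(J_s)+\zeta,\qquad\hat x_{s+1}\le\hat x(J_s)+\zeta.\tag{18}$$

Give position $(s,n)$ the weight $x_s+\hat x_s$, and order the positions chronologically. By (18), each weight is at most $2\zeta$ plus the sum of the earlier ones. By induction on the number of positions, consecutive subset sums of these weights differ by at most $2\zeta$. The numbers
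$$x(S)-\hat x(S^c)=x(S)+\hat x(S)-\hat x(J_t)$$
therefore run from $-\hat x(J_t)$ to $x(J_t)$ with gaps of at most $2\zeta$.

Let $L$ be a positive constant, chosen below. If $x(J_t)\le L\zeta$, then (18) gives $x_{t+1}\le(L+1)\zeta$, which suffices. Otherwise some $S$ satisfies
$$L\zeta\le x(S)-\hat x(S^c)\le(L+2)\zeta.$$
Since $x(S)+\hat x(S^c)\le M_t$, this set has $x(S)\le M_t/2+(L+2)\zeta/2$.

Condition on the state $\theta^*$ and the observations $z_S$. The divergences between outcome laws are finite. So for each $\theta\in\Theta^b$, the log-likelihood ratio of $\theta$ to $\phi^*$ from a player's own $t$ outcomes has expected absolute value at most $Ct$. By Markov's inequality, with probability at least $1/2$ all these log ratios are at most $C_1t$, where $C_1$ does not depend on the player, $S$, or $L$.

Set $L=C_1+2$. On this event, (17) and Bayes' rule give, for every $\theta\in\Theta^b$,
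$$\pi_{t+1}(\theta)\le\frac{e^{(C_1+1-L)\zeta}}{\pi^i(\phi^*)}\le(1-\delta_i)W_i\,e^{-t}.$$
For large $t$, at least half of the players have $|\Theta|W_ie^{-t}<\kappa$. By Lemma 1, they choose $a$ on this event, which is a mistake in state $\theta^*$. Hence $\varepsilon_{t+1}(\theta^*)\ge P_{\theta^*}(z_S)/4$, and
$$x_{t+1}\le x(S)+\zeta+\log4\le M_t/2+C\eta_t.$$
This proves (16).

*Step 5: Conclusion.* By (16), for large $t$,
$$M_{t+1}\le\gamma M_t+C\eta_t.\tag{19}$$
Let $\Lambda=\limsup_tM_t^{1/t}$, which lies in $[\gamma,1+N]$ by (9). Because $1+N<\gamma^2\le\Lambda^2$,
$$\limsup_t\eta_t^{1/t}\le(1+N)^{1/4}\Lambda^{1/2}<\Lambda.$$
Iterating (19) gives $\Lambda\le\max\{\gamma,\limsup_t\eta_t^{1/t}\}$, so $\Lambda=\gamma$. It follows that $\sum_t\eta_t\gamma^{-t}<\infty$, and (19) now gives $M_t=O(\gamma^t)$. By (14), $x^\theta_t\le C\gamma^t$ for every $\theta$, which is the first claim in (c).

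By (4) and part (b), no $\varepsilon_s$ is zero, so $\Gamma_t=O(\gamma^t)$. The sequence in (5) is thus bounded, nondecreasing, and eventually positive. Let $\Gamma_*>0$ be its limit. For large $t$ we have $\log(1/\varepsilon_t)=\Gamma_t-\Gamma_{t-1}+\log4$. Therefore $\gamma^{-t}\log(1/\varepsilon_t)\to\Gamma_*(1-1/\gamma)$. □

## Appendix D: Existence

Give $H_t$ the product measure $\mu_t$ formed from $\nu$ on outcomes and counting measure on the other coordinates. Represent a profile by the functions $p_t(i,h,a)$, defined as the product of the probabilities with which $i$ chooses his own actions along $h$ and then chooses $a$. They satisfy
$$p_t\ge0,\qquad\sum_ap_1(i,h,a)=1,\qquad\sum_{a'}p_{t+1}(i,(h,a,y,z),a')=p_t(i,h,a).$$
Conversely, any sequence that satisfies these constraints almost everywhere comes from a profile, obtained by taking ratios and choosing arbitrarily where they are undefined.

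Let $\mathcal P$ be the set of these sequences, with the product of the weak-* topologies of $L^\infty([0,1]\times H_t\times A)$. It is nonempty and convex. The constraints are weak-* closed, so it is compact by the Banach–Alaoglu and Tychonoff theorems. The set $\mathcal M$ of sequences $m$ is also convex and compact in the product topology.

Let $\ell_t(h|\theta,m)$ be the product of the signal probability, the outcome densities, and the observation probabilities along $h$. The map $m\mapsto\ell_t(\cdot|\theta,m)$ is continuous into $L^1(\mu_t)$. Define aggregate behavior and the average payoff by
$$\Psi_t(p,m)(a,\theta)=\iint p_t(i,h,a)\,\ell_t(h|\theta,m)\,d\mu_t\,di,$$
$$U(p,m)=\sum_{t,a,\theta}r(a,\theta)\iint(1-\delta_i)\delta_i^{t-1}\pi^i(\theta)\,p_t(i,h,a)\,\ell_t(h|\theta,m)\,d\mu_t\,di.$$
Each integral is jointly continuous in $(p,m)$, because $0\le p_t\le1$. The terms of $U$ after date $T$ total at most $\max|r|\int\delta_i^T\,di$ in absolute value, and this tends to zero. So $U$ is jointly continuous. It is also affine in $p$.

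The correspondence
$$(p,m)\mapsto\operatorname*{arg\,max}_{p'\in\mathcal P}U(p',m)\times\{\Psi(p,m)\}$$
therefore has a closed graph and nonempty convex values. By the Fan–Glicksberg theorem, such a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point $(p,m)$.

It remains to check individual optimality. Given $m$, the payoff of a strategy is continuous in $(\pi,\delta)\in\Delta(\Theta)\times[0,1)$, uniformly over strategies. For each $\eta>0$, the set of pairs $(\pi,\delta)$ can thus be split into countably many measurable pieces, on each of which a single strategy is $\eta$-optimal. Hence $\max_{p'}U(p',m)$ equals the integral of the players' optimal values. Since $p$ attains this maximum, almost every player's strategy is optimal, and the fixed point is an equilibrium. □
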